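# ACHIEVABLE PERFORMANCE IN MULTISERVER QUEUES WITH CLASS-DEPENDENT EXPONENTIAL SERVICE TIMES

Claude

*Autonomous unpublished manuscript*

We study the performance space of a queue with $c\ge2$ identical servers, $J$ customer classes and exponential service times, under preemptive work conserving rules. When all service rates are equal, this space is known to be the base of a polymatroid. We allow the rates to differ. For any exogenous arrival process with finite long-run averages of minimal work, we show that the minimal work of a collection of classes is still supermodular, and that a specified face of the resulting polymatroid base is achievable. The remaining results concern stable systems with Poisson arrivals. There, no other point of the base is achievable, and the performance space is a polyhedron, or even a semialgebraic set, if and only if all rates are equal. With two classes of unequal rates, it is the convex hull of countably infinitely many extreme points, each achieved by a rule that departs from an absolute priority rule in only finitely many states. For any number of classes, we prove a turnpike theorem for linear objectives with distinct $c\mu$ indices.

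*Subject classification:* Multichannel queues: preemptive priority rules. Queues: optimization.

---

A pool of servers shared by several classes of customers seldom faces the same mean service time in every class. Short inquiries and long consultations reach the same agents, and small and large orders use the same machines. To choose a priority rule for such a pool, one would like to know its *performance space*, the set of vectors of mean delays that some rule can deliver.

Federgruen and Groenevelt (1988, Theorem 2) identified this space, suitably scaled, with the base of a polymatroid. For multiserver systems with exponential service times their theorem has two hypotheses:

(a) all classes have the same service rate, so that a conservation law holds;

(b) the long-run average work $A^*(S)$ of a collection $S$ of classes with top priority is supermodular in $S$.

Shanthikumar and Yao (1992) showed that supermodularity follows from strong conservation laws, which disposes of (b) when (a) holds. Without (a), the order of service affects how often servers stand idle, and the total work depends on the rule. This paper treats that case.

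Our main results are as follows. We define $A^*(S)$ as the *minimal* long-run average work of $S$, which agrees with the earlier definition under (a). We show that $A^*$ is supermodular for all service rates and all exogenous arrival processes for which it exists and is finite. It therefore defines a polymatroid base, and the face of this base on which slower classes precede faster ones is achievable (Theorem 2). Under (a) this face is the whole base, and the earlier characterization is recovered.

For stable systems with Poisson arrivals we determine exactly how far the polymatroid description extends.

1. The face is all of the base that is achievable. We also identify the nonnegative linear objectives for which the polymatroid gives the true optimum (Theorem 5(a), (b)).
2. If two rates differ, no linear conservation law holds and the performance space is not semialgebraic. No finite linear or semidefinite program describes it, even with auxiliary variables (Theorem 5(c)).
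3. With two classes of unequal rates, the space is a convex polygon with infinitely many vertices. They accumulate precisely at the two absolute priority rules, and each is achieved by modifying one of these rules in finitely many states (Theorem 4).
4. Suppose the $c\mu$ indices of a linear objective are distinct, and number the classes by decreasing index. An optimal stationary rule prefers every class $i<j$ to class $j$ as soon as classes $1,\dots,j$ together hold more than a fixed number of customers (Theorem 3).

For three or more classes with unequal rates, we do not obtain a list of all extreme points.

Exact polyhedral descriptions go back to Coffman and Mitrani (1980) and were extended to generalized conservation laws by Bertsimas and Niño-Mora (1996). For unequal rates, the closest work is that of Glazebrook and Niño-Mora (2001). They use a linear programming relaxation of the M/M/$c$ performance space to bound the suboptimality of the $c\mu$ rule. Our results give the best constant in every lower bound on the work of a collection of classes, and show that no finite linear relaxation is exact. Supermodularity of work is studied in Federgruen and Groenevelt (1987); with several servers it can fail for other service time distributions.

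That the longest expected processing time (LEPT) rule minimizes expected work is due to Chang, Chao, Pinedo and Weber (1992). They also show that the $c\mu$ rule is optimal when it agrees with LEPT. For problems without arrivals, see Kämpke (1989), the two-class threshold result of Chang, Nelson and Pinedo (1991), and the turnpike theorem of Weiss (1992). Two of our tools are familiar: propagating inequalities for value functions (Weber 1988, Koole 2006) and using quadratic test functions (Bertsimas, Paschalidis and Tsitsiklis 1994).

Section 1 defines the rules and derives a minimal work law. Section 2 constructs the polymatroid and its achievable face. Section 3 studies optimal rules for linear objectives, and Section 4 applies the results to the performance space. The last two sections assume Poisson arrivals.

## 1. Work Conserving Rules and a Minimal Work Law

There are $c\ge2$ identical servers and a set $E=\{1,\dots,J\}$ of classes. Service times are independent, and those of class $j$ are exponential with rate $\mu_j$. The arrival process is independent of the service times, and the expected number of arrivals in a bounded interval is finite. It is otherwise arbitrary. The system starts empty unless another initial state is specified.

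For a vector $x$ we write $x(S)=\sum_{j\in S}x_j$, and for nonnegative $x$ we write $|x|=x(E)$. The $j$th unit vector is $e_j$, and $\mathbf 1_S$ is the indicator vector of $S$. Let

- $N(t)$ = the vector of the numbers of customers present at time $t$;
- $V_S(n)=\sum_{j\in S}n_j/\mu_j$ = the expected work of the classes in $S$ in state $n$;
- $\mathscr A(n)=\{u\in\mathbb R^J:0\le u\le n,\ |u|=\min(c,|n|)\}$ = the set of nonidling server allocations in state $n$.

**Definition.** A rule is *work conserving* if its allocation $K(t)$ lies in $\mathscr A(N(t))$ at all times and is determined by the observed history and an independent random input. Preemption does not alter arrival times or service requirements.

All rules below are work conserving. Fractional allocations represent shared servers. The vertices of $\mathscr A(n)$ are integral, and our theorems also hold if sharing is forbidden.

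The *performance vector* $x$ of a rule is given by
$$x_j=\lim_{T\to\infty}\frac1{\mu_jT}\int_0^T\mathbb E N_j(t)\,dt,\qquad j\in E,$$
provided the limits exist and are finite. When Little's law applies, $x_j=\rho_jW_j$, where $\rho_j$ is the load and $W_j$ the mean sojourn time of class $j$. The *performance space* $\mathscr X$ is the set of all performance vectors. It is convex, since one may randomize among rules at time zero.

We first examine a fixed finite set $\Omega$ of customers, of which a subset $\Omega_0$ has arrived. Customer $a$ has rate $\mu_a$. Let $\prec$ be a total order on $\Omega$ in which $\Omega_0$ comes first. For $U\subseteq\Omega$, let $I=I(U)$ consist of the first $c$ members of $U\cap\Omega_0$, or all of them if there are fewer. Let $z$ and $y$ be the $(c+1)$st and $(c+2)$nd members of $U\cap\Omega_0$, when they exist.

For $f:2^\Omega\to\mathbb R$ and $a,b\in U$, define
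$$
\begin{aligned}
p_a(U)&=\mu_a[f(U)-f(U-a)],\\
d_{ab}(U)&=p_a(U)-p_b(U),\\
s_{ab}(U)&=f(U)-f(U-a)-f(U-b)+f(U-a-b)\qquad(a\ne b).
\end{aligned}
$$
We call $p_a$ the *price* of $a$. Service in the order $\prec$ has generator
$$Lf(U)=-\sum_{l\in I(U)}p_l(U).$$
A dot over $p$, $d$ or $s$ denotes the same expression formed from $Lf$ in place of $f$. We also put
$$G_Hq(U)=\sum_{l\in H}\mu_l[q(U-l)-q(U)].$$
If $z$ or $y$ does not exist, its price and its rate are taken to be zero.

**Lemma 1 (Invariance).** *Let $H=I\setminus\{a\}$ in (1), and let $H=I\setminus\{a,b\}$ in (2) and (3). Omitted arguments equal $U$. For $a\in U$,*
$$
\dot p_a=\begin{cases}
G_Hp_a,&a\notin I,\\
G_Hp_a-\mu_ap_a+\mu_ap_z(U-a),&a\in I.
\end{cases}\tag{1}
$$
*For $a\prec b$ in $U\cap\Omega_0$,*
$$
\dot d_{ab}=\begin{cases}
G_Hd_{ab},&a,b\notin I,\\
G_Hd_{ab}-\mu_ad_{ab}+\mu_ad_{zb}(U-a),&a\in I,\ b\notin I,\\
G_{H+z}d_{ab}-\mu_ad_{ab}+(\mu_b-\mu_a)d_{bz},&a,b\in I.
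\end{cases}\tag{2}
$$
*For $a\prec b$ in $U$,*
$$
\dot s_{ab}=G_Hs_{ab}+\begin{cases}
0,&a,b\notin I,\\
-\mu_as_{ab}+\mu_zs_{zb}(U-a),&a\in I,\ b\notin I,\ b\ne z,\\
-\mu_as_{ab}+\mu_ys_{by}(U-a)+d_{by}(U-a),&a\in I,\ b=z,\\
-(\mu_a+\mu_b)s_{ab}+\mu_zs_{bz}(U-a)+\mu_zs_{az}(U-b)+d_{zy}(U-a-b),&a,b\in I.
\end{cases}\tag{3}
$$
*Let $\mathscr K(\Omega_0)$ be the cone of nondecreasing supermodular functions $f$ with $d_{ab}(U)\ge0$ whenever $a\prec b$ in $U\cap\Omega_0$. If the rates are nondecreasing along $\Omega_0$, then $e^{tL}$ maps $\mathscr K(\Omega_0)$ into itself for all $t\ge0$.*

**Proof.** We use the identity
$$p_a(U)-p_a(U-l)=\mu_as_{al}(U)\tag{4}$$
and the symmetry of $s$. Removing a member of $I$ brings $z$ into service. Removing any other customer leaves $I$ unchanged. Together with (4), this gives (1).

Subtracting (1) for $b$ from (1) for $a$ gives the first two cases of (2). In the third case, the term $-\mu_a\mu_bs_{ab}$ appears in both equations and cancels. By (4),
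$$\mu_ap_z(U-a)=\mu_ap_z(U)+\mu_z[p_a(U-z)-p_a(U)],$$
and likewise for $b$. Hence $\dot d_{ab}=G_{H+z}d_{ab}-\mu_ad_{az}+\mu_bd_{bz}$. Substituting $d_{az}=d_{ab}+d_{bz}$ completes (2).

For (3), the customers of $H$ are served in each of $U$, $U-a$, $U-b$ and $U-a-b$. They contribute $G_Hs_{ab}$. In the first case nothing else is served. In the other three cases the remaining terms are, respectively,
$$
\begin{aligned}
&-\mu_as_{ab}+p_z(U-a)-p_z(U-a-b),\\
&-\mu_as_{ab}+p_b(U-a)-p_y(U-a-b),\\
&-(\mu_a+\mu_b)s_{ab}+p_z(U-a)+p_z(U-b)-p_z(U-a-b)-p_y(U-a-b).
\end{aligned}
$$
Applying (4) gives (3).

Finally, collect in a vector $v(f)$ all the quantities $p_a(U)$, $d_{ab}(U)$ and $s_{ab}(U)$ covered by (1)–(3). Then $f\in\mathscr K(\Omega_0)$ if and only if $v(f)\ge0$. When the rates are nondecreasing along $\Omega_0$, the identities state that $v(Lf)=Mv(f)$ for a matrix $M$ with nonnegative off-diagonal entries. The matrix $e^{tM}$ is therefore nonnegative, and $v(e^{tL}f)=e^{tM}v(f)\ge0$. ∎

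Call a rule *$S$-LEPT* if no customer of $S$ ever waits, even partly, while service is given to a customer outside $S$ or to one with a larger rate. Let $A_t(S)$ be the expected work at time $t$ when only $S$ is admitted and customers are served in order of increasing rate. Part (a) of the next lemma is known from Chang et al. (1992); its proof is included because we need the argument again.

**Lemma 2 (Minimal Work Law).** *For every $t\ge0$:*

(a) *every rule satisfies $\mathbb EV_S(N(t))\ge A_t(S)$, with equality for every $S$-LEPT rule;*

(b) *$A_t(\cdot)$ is nondecreasing and supermodular, and $A_t(\varnothing)=0$.*

**Proof.** Condition on the arrival process. Let $\Omega$ be the set of customers who arrive by time $t$, ordered by increasing rate. Let $\Omega_0(\tau)$ be those who arrive by time $\tau$.

Suppose that $U$ is the set of customers present or yet to arrive at time $\tau$, and that they are served in the fixed order from then on. Let $f_\tau(U)$ be their expected work at time $t$. Thus $f_t(U)=\sum_{a\in U}1/\mu_a$. All prices of $f_t$ equal one, so $f_t\in\mathscr K(\Omega)$.

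The function $f_\tau$ is continuous in $\tau$. Between arrival epochs it satisfies $\partial f_\tau/\partial\tau=-Lf_\tau$, where $L$ is as above with the customers outside $\Omega_0(\tau)$ moved to the end of the order. As $\tau$ decreases, $\Omega_0(\tau)$ shrinks and the cone $\mathscr K(\Omega_0(\tau))$ grows. Lemma 1 and backward induction give $f_\tau\in\mathscr K(\Omega_0(\tau))$ for all $\tau\le t$.

Let $\Omega^S$ be the set of customers whose classes lie in $S$. The map $S\mapsto\Omega^S$ preserves unions and intersections, and $A_t(S)=\mathbb Ef_0(\Omega^S)$. This proves (b).

For (a), take any rule. Let $U_\tau$ be the set of unfinished members of $\Omega^S$, and let $\xi_l(\tau)\in[0,1]$ be the share of a server given to customer $l$. By Dynkin's formula,
$$\mathbb EV_S(N(t))-A_t(S)=\mathbb E\int_0^t\Big[\sum_{l\in I(U_\tau)}p_l(U_\tau)-\sum_{l\in U_\tau}\xi_l(\tau)p_l(U_\tau)\Big]d\tau,\tag{5}$$
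where the prices are those of $f_\tau$. They are nonnegative, and $I(U_\tau)$ holds the largest ones among the customers present. Hence the integrand is nonnegative. By symmetry, customers who are present and have equal rates have equal prices. The integrand therefore vanishes for an $S$-LEPT rule. ∎

## 2. Supermodularity of the Minimal Work and the Achievable Face

We assume that the limits
$$A^*(S)=\lim_{T\to\infty}\frac1T\int_0^TA_t(S)\,dt,\qquad S\subseteq E,\tag{6}$$
exist and are finite. For a stationary arrival process only finiteness is at issue, because the monotonicity of $f_0$ makes $A_t(S)$ nondecreasing in $t$.

**Theorem 1 (Necessary Conditions for Achievability).** *Under (6), every $x\in\mathscr X$ satisfies*
$$x(S)\ge A^*(S),\qquad S\subseteq E.\tag{7}$$
*Under an $S$-LEPT rule, the long-run average work of $S$ equals $A^*(S)$.*

**Proof.** Average Lemma 2(a) over time. ∎

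Suppose the rates take $m$ distinct values. Let $\mathscr L$ be the chain of the $m$ sets $\{i:\mu_i\le\mu_j\}$, $j\in E$. Define
$$
\begin{aligned}
B&=\{x:x\text{ satisfies (7) and }x(E)=A^*(E)\},\\
F&=\{x\in B:x(S)=A^*(S)\text{ for all }S\in\mathscr L\}.
\end{aligned}
$$

We recall the greedy theorem of Edmonds (1970). If $A^*$ is supermodular with $A^*(\varnothing)=0$, and $w_{j_1}\ge\dots\ge w_{j_J}$, then $w\cdot x$ is minimized over $B$ by the solution of
$$x(\{j_1,\dots,j_k\})=A^*(\{j_1,\dots,j_k\}),\qquad k=1,\dots,J.\tag{8}$$

**Theorem 2 (The Polymatroid for Arbitrary Service Rates).** *Under (6):*

(a) *$A^*$ is supermodular, and $B$ is the base of a polymatroid.*

(b) *$F\subseteq\mathscr X$. Each point of $F$ is achieved by randomizing among at most $J-m+1$ absolute priority rules that rank the classes by nondecreasing rate.*

(c) *If all rates are equal, then $\mathscr X=B=F$.*

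**Proof.** (a) The properties in Lemma 2(b) pass to the limit (6). Hence $b^*(S)=A^*(E)-A^*(E\setminus S)$ is nondecreasing and submodular, with $b^*(\varnothing)=0$. The base of the polymatroid with rank function $b^*$ is $B$.

(b) $F$ is the face of $B$ that minimizes the objective $w=\sum_{S\in\mathscr L}\mathbf 1_S$. Each vertex of $F$ is the unique minimizer over $B$ of an arbitrarily small perturbation of $w$. It therefore solves (8) for an order along which the rates are nondecreasing.

The absolute priority rule with this order is $S$-LEPT for every initial segment $S$. By Theorem 1, its performance vector exists and solves (8). Since $F$ has dimension at most $J-m$, Carathéodory's theorem completes the proof of (b).

(c) Every rule is now $E$-LEPT, so $\mathscr X\subseteq B=F\subseteq\mathscr X$. ∎

Part (a) cannot be obtained from strong conservation laws, which require the bounds (7) along any chain of sets to be attained by a single rule. Theorem 5(b) shows that this fails for Poisson arrivals whenever the rates differ.

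Given the values of $A^*$, the algorithms in Section 4 of Federgruen and Groenevelt (1988) apply to $B$. They also apply to $F$, since a face of a polymatroid base is again such a base. Every solution of (7) dominates a point of $B$. For a nondecreasing separable convex cost, minimization over $B$ thus gives a lower bound, and minimization over $F$ gives an implementable rule.

## 3. Optimal Rules for Linear Objectives

From now on the classes arrive in independent Poisson streams with rates $\lambda_j>0$. We put $\rho_j=\lambda_j/\mu_j$ and assume $\rho(E)<c$. Let $\Lambda=\lambda(E)+c\max_j\mu_j$. The letter $C$ denotes constants that depend only on $c$, $\lambda$ and $\mu$, unless stated otherwise.

For a function $h$ of the state, put $D_jh(n)=\mu_j[h(n)-h(n-e_j)]$ when $n_j\ge1$. The generator under allocation $u$ is
$$L^uh(n)=\sum_j\lambda_j[h(n+e_j)-h(n)]-\sum_ju_jD_jh(n).$$
We use the test functions
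$$Q_S(n)=\frac{V_S(n)^2+\sum_{j\in S}n_j/\mu_j^2}{2(c-\rho(S))}.$$
With $\nu_j=\lambda_j/\mu_j^2$, direct calculation gives
$$D_jV_S=1,\qquad D_jQ_S=\frac{V_S}{c-\rho(S)}\qquad(j\in S),\tag{9}$$
$$L^uV_S=\rho(S)-c,\qquad V_S+L^uQ_S=\frac{\nu(S)}{c-\rho(S)}\qquad\text{if }u(S)=c.\tag{10}$$

Let $Z=e^{\eta V_E}$. For $|n|\ge c$ we have $L^uZ/Z=\eta(\rho(E)-c)+O(\eta^2)$, uniformly in $n$ and $u\in\mathscr A(n)$. Fix $\eta>0$ so small that
$$L^uZ(n)\le-\eta' Z(n),\qquad |n|\ge c,\ u\in\mathscr A(n),\tag{11}$$
for some $\eta'>0$. Under every rule it follows that
$$\sup_t\mathbb EZ(N(t))\le C.\tag{12}$$
A *stationary* rule, one with $K(t)=u(N(t))$, thus yields an irreducible positive recurrent chain and has a performance vector. In particular, (6) holds.

The objective $w\cdot x$ has holding cost rate $\ell_w(n)=\sum_jw_jn_j/\mu_j$, so $w_j$ is the $c\mu$ index of class $j$. We allow weights of either sign.

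**Lemma 3 (Optimality Equation).** *For every $w\in\mathbb R^J$ there is a unique pair $(g(w),h_w)$, with $h_w$ polynomially bounded and $h_w(0)=0$, such that*
$$g(w)=\ell_w(n)+\min_{u\in\mathscr A(n)}L^uh_w(n)\quad\text{for all }n.\tag{13}$$
*It has the following properties.*

(a) *$g(w)=\min_{x\in\mathscr X}w\cdot x$. Also $|g(w)|\le C\|w\|$ and $|h_w(n)|\le C\|w\|(1+|n|^2)$.*

(b) *If $w\ge0$, then $D_jh_w\ge w_j/\Lambda$. If in addition $w$ vanishes outside $S$, then $g(w)$ and $h_w$ are those of the system that admits only $S$.*

(c) *Let a polynomially bounded $\tilde h$ satisfy (13), with the same constant $g(w)$, for all $|n|\ge c$. Put $r=h_w-\tilde h$. For each $|n|\ge c$ there is a convex combination $\kappa(n)$ of a minimizer for $h_w$ and a minimizer for $\tilde h$ such that $L^{\kappa(n)}r(n)=0$. The supremum and infimum of $r$ are attained in $\{|n|<c\}$.*

**Proof.** Let $\psi(n)=1-\beta^{\min(|n|,c-1)}$, where $0<\beta<\min(1,\min_j\mu_j/\lambda(E))$. Then $L^u\psi<0$ for $0<|n|<c$, and $L^u\psi=0$ for $|n|\ge c$. By (10), for suitable $M_1,M_2>0$ the function $\Phi=Q_E+M_1V_E+M_2\psi$ satisfies $L^u\Phi\le-(1+V_E)$ at every $n\ne0$. If $\sigma$ is the first time the system is empty, every rule therefore satisfies
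$$\mathbb E_n\int_0^\sigma(1+V_E(N(t)))\,dt\le\Phi(n)\le C(1+|n|^2).$$

Let $v_\alpha$ be the minimal cost at discount rate $\alpha>0$. By uniformization and standard discounted dynamic programming (Puterman 1994), $v_\alpha$ is a fixed point of
$$v\ \longmapsto\ \frac{\ell_w+\min_u(\Lambda v+L^uv)}{\Lambda+\alpha}\tag{14}$$
and is the limit of the iterates that start from zero. By (12), $|\alpha v_\alpha(0)|\le C\|w\|$. Moreover,
$$v_\alpha(n)-v_\alpha(0)=\inf\mathbb E_n\int_0^\sigma e^{-\alpha t}[\ell_w(N(t))-\alpha v_\alpha(0)]\,dt,$$
which is at most $C\|w\|(1+|n|^2)$ in absolute value. Along a sequence $\alpha\downarrow0$, the quantities $\alpha v_\alpha(0)$ and $v_\alpha-v_\alpha(0)$ converge to a solution of (13) with the bounds in (a).

For any polynomially bounded solution, put
$$\Gamma_w(n,u)=\ell_w(n)+L^uh_w(n)-g(w)\ge0.$$
Dynkin's formula and (12) show that a rule with performance vector $x$ satisfies
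$$w\cdot x-g(w)=\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\,\Gamma_w(N(t),K(t))\,dt.\tag{15}$$
A stationary rule that uses minimizers of (13) makes the right side zero. This proves (a).

For (c), let $u$ and $\tilde u$ be minimizers at $n$ for $h_w$ and $\tilde h$. Then $L^ur(n)\le0\le L^{\tilde u}r(n)$. Since $L^u$ is affine in $u$, this yields $\kappa(n)$. For $\varepsilon>0$, the function $r-\varepsilon Z$ attains its maximum. By (11) it has positive drift under $\kappa$ wherever $|n|\ge c$, so the maximum is attained at a state with $|n|<c$. Let $\varepsilon\downarrow0$, and argue likewise for $-r$.

Two solutions of (13) have the same constant, by (a). Their difference is harmonic at every state for an irreducible chain, and it attains its maximum. It is therefore constant, which proves uniqueness.

For (b), suppose $v$ is nondecreasing. The quantity $v+L^uv/\Lambda$ is the expectation of $v$ after one step of the uniformized chain. Let $u$ be an integral minimizer at $n$, and let $u'=\min(u,n-e_j)$ componentwise. A step from $n-e_j$ under $u'$ can be coupled to end below a step from $n$ under $u$. Enlarging $u'$ to a member of $\mathscr A(n-e_j)$ can only lower the expectation.

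Thus the minimum in (14) is nondecreasing in $n$, and the next iterate has $D_j\ge w_j/(\Lambda+\alpha)$. Induction and passage to the limit give the first claim. For the second, take the solution for the system that admits only $S$. Its differences $D_j$ are nonnegative in $S$ and zero outside $S$, so it also solves (13) for the full system. ∎

We call $D_jh_w(n)$ the price of class $j$. Let $\mathscr A_w(n)$ be the set of minimizers in (13). These are the allocations under which no customer waits while one with a lower price is served. By (15) and irreducibility, a stationary rule is optimal if and only if it uses a member of $\mathscr A_w(n)$ in every state.

**Lemma 4 (Simultaneous Optimality).**

(a) *If $\mathscr A_w(n)\subseteq\mathscr A_{w'}(n)$ for all $n$, then every point of the closure of $\mathscr X$ that minimizes $w\cdot x$ also minimizes $w'\cdot x$.*

(b) *If some $x\in\mathscr X$ minimizes both objectives, then $\mathscr A_w(n)\cap\mathscr A_{w'}(n)\ne\varnothing$ for all $n$.*

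**Proof.** (a) On the polytope $\mathscr A(n)$, the functions $\Gamma_w$ and $\Gamma_{w'}$ are affine and nonnegative, and the second vanishes wherever the first does. Comparing them at the vertices bounds the second by a multiple of the first. Since $\Gamma_{w'}$ is polynomially bounded, for each $\varepsilon>0$ there is a $C_\varepsilon$ with $\Gamma_{w'}\le C_\varepsilon\Gamma_w+\varepsilon Z$ everywhere. By (12) and (15),
$$w'\cdot x-g(w')\le C_\varepsilon[w\cdot x-g(w)]+C\varepsilon$$
on $\mathscr X$, and hence on its closure. This proves (a).

(b) Fix $n$ and $t\ge1$. By (12), $N(t-1)$ lies in a fixed finite set with probability at least $1/2$. From that set, the system empties and then fills to $n$ within one time unit, and stays there until $t$, with probability bounded away from zero. The bound holds for every rule, because the departure rate of a nonempty system lies between $\min_j\mu_j$ and $\Lambda$. Thus $\inf_{t\ge1}\mathbb P(N(t)=n)>0$.

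If the two sets were disjoint, $\Gamma_w+\Gamma_{w'}$ would be bounded away from zero on $\mathscr A(n)$. This contradicts (15). ∎

**Lemma 5 (Strict Ordering of Prices).**

(a) *Let $w=\mathbf 1_S$. Classes outside $S$ have price zero, and classes in $S$ have positive prices. If $i,j\in S$ are both present, then $D_ih_w>D_jh_w$ when $\mu_i<\mu_j$, and $D_ih_w=D_jh_w$ when $\mu_i=\mu_j$.*

(b) *Let $J=2$, $\mu_1<\mu_2$ and $w=-(1,1)$. Then $D_2h_w>D_1h_w$ whenever both classes are present.*

**Proof.** (a) By Lemma 3(b) we may take $S=E$, and all prices are then positive. Apply Lemma 2 with the initial customers treated as arrivals at time zero. It shows that LEPT attains $v_\alpha$. Its proof shows that the prices of $v_\alpha$ are nonincreasing in the rate, and equal for equal rates. The limit $h_w$ inherits these properties, so LEPT attains the minimum in (13).

Regard $h_w$ as a function of the set $U$ of customers present, and apply the operation $f\mapsto d_{ab}$ to (13). The cost term cancels, leaving
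$$0=\sum_j\lambda_j[d_{ab}(U+a_j)-d_{ab}(U)]+\dot d_{ab}(U),\tag{16}$$
where $a_j$ is a new customer of class $j$.

Suppose that $\mu_a<\mu_b$ and $d_{ab}(U)=0$, with $|U|$ minimal. After substituting (2), every term of (16) is nonnegative, so every term vanishes. If $H\ne\varnothing$, then $d_{ab}(U-l)=0$ for some $l$, contrary to minimality. Hence $H=\varnothing$, and $c\ge2$ forces $I=\{a,b\}$. By minimality again, $z$ does not exist. The last term of (2) is then $(\mu_b-\mu_a)p_b>0$, a contradiction.

(b) Use the order in which class 2 precedes class 1. Identities (1) and (2) remain valid, and $d$ vanishes by symmetry for two customers of the same class who are present.

Let $a$ be of class 2 and $b$ of class 1. In the second case of (2), $d_{zb}$ is zero or is again a quantity of this type. In the third case, $z$ is of class 1 or does not exist, so the last term is zero or $(\mu_1-\mu_2)p_b$. The prices and the quantities $-d_{ab}$ therefore satisfy a linear system with nonnegative off-diagonal coefficients.

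As in Lemma 2, the expected total work under this order has $p\ge0$ and $d_{ab}\le0$. All allocations in a given state use the same number of servers, so (5) shows that this order *maximizes* expected total work. Consequently $f=-h_w$ has $p\ge0$ and $d_{ab}\le0$, and this order attains the minimum in (13).

Applying $f\mapsto p_b$ to the negative of (13) gives
$$0=1+\sum_j\lambda_j[p_b(U+a_j)-p_b(U)]+\dot p_b(U).$$
By (1), this excludes $p_b(U)=0$. The argument following (16), with signs reversed, now gives $d_{ab}<0$ for $-h_w$. ∎

We now turn to objectives with distinct weights. No relation between the weights and the rates is assumed.

**Theorem 3 (Turnpike Property).** *Assume Poisson arrivals with $\rho(E)<c$. Let $w_1>\dots>w_J$ and $\delta=\min_{k<J}(w_k-w_{k+1})$. For $k<J$, let $h^k$ solve (13) for the system with classes $1,\dots,k$ and weights $w_i-w_{k+1}$. There are constants $M<\infty$, $\theta\in(0,1)$ and $R<\infty$, which depend on $w$ only through an upper bound on $\|w\|/\delta$, with the following properties. If $i<j$ and $n_i,n_j\ge1$, then*
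$$\big|D_ih_w(n)-D_jh_w(n)-D_ih^{j-1}(n)\big|\le M\delta\,\theta^{\,n_1+\dots+n_j}.\tag{17}$$
*If also $n_1+\dots+n_j>R$, then no allocation in $\mathscr A_w(n)$ serves class $j$ while a customer of class $i$ waits.*

**Proof.** By scaling we take $\delta=1$. In this proof, constants may also depend on the bound on $\|w\|$. Put
$$w_{J+1}=0,\qquad h^0=0,\qquad h^J=h_w,\qquad S_k=\{1,\dots,k\},\qquad \beta_k=w_k-w_{k+1}.$$
Let $w^k$ be the weight vector of $h^k$, so that $w^k=w^{k-1}+\beta_k\mathbf 1_{S_k}$. In Steps 1–3 we work in the system with classes $S_k$.

*Step 1: a decomposition with bounded remainder.* By Lemma 3(b), $h^{k-1}$ solves (13) in this system for the weights $w^{k-1}$. Let
$$\tilde h=h^{k-1}+\beta_kQ_{S_k}+\gamma_kV_{S_k}.$$
For $|n|\ge c$ and $u\in\mathscr A(n)$, (10) gives
$$\ell_{w^k}+L^u\tilde h=\ell_{w^{k-1}}+L^uh^{k-1}+\frac{\beta_k\nu(S_k)}{c-\rho(S_k)}-\gamma_k(c-\rho(S_k)).$$
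The minimum over $u$ does not depend on $n$. Choose $\gamma_k$ to make it equal to $g(w^k)$. By Lemma 3(a) and (c),
$$h^k=h^{k-1}+\beta_kQ_{S_k}+\gamma_kV_{S_k}+r_k,\qquad|\gamma_k|+\sup|r_k|\le C.\tag{18}$$

Furthermore, $r_k$ is harmonic on $\{|n|\ge c\}$ for the chain with the allocations $\kappa$ of Lemma 3(c). By (11), this chain reaches $\{|n|<c\}$ almost surely. Until then, $r_k(N(t))$ is a bounded martingale.

*Step 2: class $k$ is served only in a strip.* Let $k\ge2$, and let class $i<k$ be present. By (9) and (18),
$$D_ih^{k-1}=\sum_{l=i}^{k-1}\Big[\frac{\beta_lV_{S_l}}{c-\rho(S_l)}+\gamma_l+D_ir_l\Big]\ge\frac{V_{S_{k-1}}}c-C,$$
because $\beta_l\ge1$ for $l<J$. When class $k$ is present, $(D_i-D_k)\tilde h=D_ih^{k-1}$, and $(D_i-D_k)h^k$ differs from this by at most $C$.

Write $n=(q,n_k)$, where $q=(n_1,\dots,n_{k-1})$. There is thus an integer $R_0\ge c$ such that, when $|q|>R_0$, class $k$ has strictly the lowest price for both $h^k$ and $\tilde h$. At least $c$ other customers are then present, so $\kappa$ gives no service to class $k$. Departures of class $k$ therefore occur only from the *strip* $\{|q|\le R_0\}$.

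*Step 3: the remainder converges geometrically.* For $l\ge c$, let $O_l$ be the smallest closed interval that contains all values of $r_k$ on $\{n_k\ge l\}$. Starting in this set, the chain must visit the strip at height $n_k=l$ before $n_k$ can fall below $l$. By optional stopping, $O_l$ is already spanned by the values of $r_k$ on the strip at height $l$.

Let $q^*=(R_0,\dots,R_0)$ and $\varepsilon=(\min_j\lambda_j/\Lambda)^{JR_0}$. From any state $(q,l+1)$ of the strip, a prescribed sequence of at most $JR_0$ arrivals leads to $(q^*,l+1)$. The chain follows this sequence with probability at least $\varepsilon$. Stop it when it completes the sequence or first deviates from it. In either event $n_k\ge l$. Hence
$$r_k(q,l+1)\in\varepsilon\,r_k(q^*,l+1)+(1-\varepsilon)O_l.$$
The length of $O_{l+1}$ is thus at most $1-\varepsilon$ times that of $O_l$. The intervals are nested, so there is a number $r_k^\infty$ with
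$$|r_k(n)-r_k^\infty|\le C(1-\varepsilon)^{n_k}\quad\text{for all }n.\tag{19}$$

Now let $|q|>R_0$, and put $\zeta=\Lambda/(\Lambda+\varepsilon\lambda_k)$. Outside the strip, class $k$ receives arrivals but no service. There the drift of $(1-\varepsilon)^{n_k}\zeta^{|q|}$, divided by its value, is at most
$$-\varepsilon\lambda_k+\Lambda(\zeta^{-1}-1)=0.$$
Let $\sigma$ be the time of entry into the strip, at which $|q|=R_0$. Optional stopping and (19) give
$$|r_k(n)-r_k^\infty|\le C\,\mathbb E_n(1-\varepsilon)^{N_k(\sigma)}\le C(1-\varepsilon)^{n_k}\zeta^{|q|-R_0}.$$
Together with (19) on the strip, this yields a $\theta<1$ such that
$$|r_k(n)-r_k^\infty|\le C\theta^{\,n_1+\dots+n_k},\qquad k=2,\dots,J.\tag{20}$$

*Step 4: conclusion.* Let $i<j$. For $k\ge j$, (9) shows that $D_i-D_j$ annihilates $Q_{S_k}$ and $V_{S_k}$. Also $D_jh^{j-1}=0$. Summing (18) over $k\ge j$ gives
$$(D_i-D_j)h_w=D_ih^{j-1}+\sum_{k=j}^J(D_i-D_j)r_k,$$
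and (17) follows from (20). By Lemma 3(b), $D_ih^{j-1}\ge(w_i-w_j)/\Lambda\ge1/\Lambda$. It remains to choose $R$ with $M\theta^R<1/\Lambda$. ∎

Estimate (17) also describes how the more urgent classes compete with each other. When class $j$ has a long queue, the price differences among classes $1,\dots,j-1$ approach those of a separate system with weights $w_i-w_j$.

## 4. Characterization of the Performance Space under Poisson Arrivals

Call a stationary rule with integral allocations *eventually absolute* if it agrees with an absolute priority rule outside a finite set of states.

**Theorem 4 (Two Classes).** *Assume Poisson arrivals, $c\ge2$, $\rho(E)<c$, $J=2$ and $\mu_1<\mu_2$. Let $x^{(j)}$ be the performance vector of absolute priority to class $j$.*

(a) *$\mathscr X$ is compact. Each extreme point is achieved by an eventually absolute rule, and each point by randomizing among at most three such rules.*

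(b) *The set of extreme points is countably infinite. It has exactly two accumulation points: $x^{(1)}$, the unique minimizer of total work, and $x^{(2)}$, the unique maximizer.*

(c) *The function $t\mapsto g(1,1+t)$ is piecewise linear on compact subintervals of $(0,\infty)$, and its breakpoints accumulate at zero.*

**Proof.** The closure $\bar{\mathscr X}$ is convex, and it is compact by (12). The minimum of $w\cdot x$ over it is $g(w)$.

Suppose first that $w_1\ne w_2$. Theorem 3 provides a single $R$ for all $w'$ in an open neighborhood of $w$. Each such $w'$ has an optimal integral stationary rule that gives priority to the class with the larger weight whenever $|n|>R$. There are finitely many rules of this kind. If $Y$ is the set of their performance vectors, then
$$g(w')=\min_{x\in Y}w'\cdot x\tag{21}$$
throughout the neighborhood.

The minimizers of $w'\cdot x$ over a compact convex set form the superdifferential at $w'$ of the minimum value function. By (21), $\bar{\mathscr X}$ and the convex hull of $Y$ have the same minimizers for each such $w'$. Hence every extreme point of $\bar{\mathscr X}$ that minimizes an objective in this neighborhood belongs to the finite set $Y$.

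Next let $w=\pm(1,1)$. By Lemma 5, in every state
$$\mathscr A_{(1,1)}(n)=\mathscr A_{(1,0)}(n),\qquad\mathscr A_{-(1,1)}(n)=\mathscr A_{(0,1)}(n).$$
These sets prescribe priority to class 1 and to class 2, respectively. By Lemma 4(a), a minimizer of total work over $\bar{\mathscr X}$ also minimizes $x_1$, so it equals $x^{(1)}$. Likewise the only maximizer is $x^{(2)}$. The two points differ by Lemma 4(b).

Every extreme point of $\bar{\mathscr X}$ minimizes some objective of unit length, and so is achieved by an eventually absolute rule. Since $\mathscr X$ is convex, $\mathscr X=\bar{\mathscr X}$. Carathéodory's theorem completes (a). There are only countably many eventually absolute rules, so the extreme points are countable.

Take a convergent sequence of distinct extreme points, with unit objectives that they minimize. Pass to a subsequence along which the objectives converge to some $w$. The finiteness of $Y$ excludes $w_1\ne w_2$. The limit of the points is therefore $x^{(1)}$ or $x^{(2)}$.

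It remains to show that both limits occur. Put $\varphi_\pm(t)=g(\pm(1,1+t))$. These functions are concave and continuous. By (21) they are piecewise linear on compact subintervals of $(0,\infty)$.

Suppose one of them is affine on $[0,2t]$ for some $t>0$. The cost of a performance vector that is optimal at $t$ is an affine function of the parameter. It majorizes $\varphi_\pm$ and touches it at $t$, so the same vector is optimal at $0$. Now consider a state $(l,l)$ with $l$ large.

- For the sign $+$, Lemma 5(a) assigns all servers to class 1 at parameter $0$, while Theorem 3 assigns them all to class 2 at parameter $t$.
- For the sign $-$, Lemma 5(b) assigns all servers to class 2 at parameter $0$, while Theorem 3 assigns them all to class 1 at parameter $t$.

Both cases contradict Lemma 4(b). The breakpoints of both functions therefore accumulate at zero, which proves (c). Different linear pieces have different slopes and so come from different extreme points. These points converge to $x^{(1)}$ for $\varphi_+$ and to $x^{(2)}$ for $\varphi_-$. This proves (b). ∎

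With two classes, then, every linear objective is minimized exactly by an eventually absolute rule. No single finite set of exceptional states serves for all objectives.

We return to an arbitrary number of classes. A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

**Theorem 5 (Exact Extent of the Polymatroid Characterization).** *Assume Poisson arrivals, $c\ge2$ and $\rho(E)<c$.*

(a) *$\mathscr X\cap B=F$.*

(b) *For $w\ge0$, the equality $\min_{x\in\mathscr X}w\cdot x=\min_{x\in B}w\cdot x$ holds if and only if*
$$w_i>w_j>0\quad\Longrightarrow\quad\mu_i\le\mu_j.\tag{22}$$

(c) *The following are equivalent:*

1. *all service rates are equal;*
2. *$\mathscr X$ is the base of a polymatroid;*
3. *$\mathscr X$ is a polyhedron;*
4. *$\mathscr X$ or its closure is semialgebraic;*
5. *some nonzero linear function is constant on $\mathscr X$.*

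**Proof.** (a) A point $x\in\mathscr X\cap B$ minimizes total work. By Lemma 5(a), $\mathscr A_{\mathbf 1_E}(n)\subseteq\mathscr A_{\mathbf 1_S}(n)$ for all $n$ and all $S\in\mathscr L$. Lemma 4(a) gives $x(S)=A^*(S)$ for these sets, so $x\in F$. The reverse inclusion is Theorem 2(b).

(b) The case $w=0$ is trivial. Otherwise write $w=\sum_{l=1}^k\alpha_l\mathbf 1_{T_l}$, where $\alpha_l>0$ and $T_1\subset\dots\subset T_k=\{j:w_j>0\}$. By Theorem 2(a) and (8), the minimum over $B$ is $\sum_l\alpha_lA^*(T_l)$. By (7) and Lemma 3(a), the two minima agree if and only if a single $x\in\mathscr X$ attains all the bounds $x(T_l)\ge A^*(T_l)$.

If (22) holds, rank the classes by decreasing weight and break ties by increasing rate. This absolute priority rule is $T_l$-LEPT for every $l$.

If (22) fails, there are $l$, $i\in T_l$ and $j\in T_k\setminus T_l$ with $\mu_j<\mu_i$. Consider the state $ce_i+ce_j$. By Lemma 5(a), the only optimal allocation there is $ce_i$ for $\mathbf 1_{T_l}$ and $ce_j$ for $\mathbf 1_{T_k}$. By Lemma 4(b), no $x\in\mathscr X$ attains both bounds.

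(c) Theorem 2 gives $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ and $2\Rightarrow5$ are immediate. Suppose that 1 fails, and number the classes so that $\mu_1<\mu_2$. We show that 4 and 5 fail.

By Lemma 3(b), the function
$$t\longmapsto\inf\{x_1+(1+t)x_2:x\in\mathscr X\},\qquad t>0,$$
is the two-class function of Theorem 4(c). It is nondifferentiable at infinitely many points, and it does not change if $\mathscr X$ is replaced by its closure. If 4 held, this function would be semialgebraic by the Tarski–Seidenberg theorem. But a semialgebraic function of one variable is differentiable outside a finite set (van den Dries 1998). Hence 4 fails.

Suppose $w\cdot x$ is constant on $\mathscr X$. Every stationary rule is then optimal, so $\mathscr A_w(n)=\mathscr A(n)$ for all $n$. In particular, all classes present have the same price whenever $|n|>c$. Take $i\ne j$ and a state $n$ whose components all exceed $c$. Use the allocation $ce_j$ in (13) at $n$ and at $n-e_i$, and subtract. This gives
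$$0=w_i+\sum_l\lambda_l[D_ih_w(n+e_l)-D_ih_w(n)]-cD_iD_jh_w(n).$$
Interchanging $i$ and $j$ leaves the last two terms unchanged, so $w_i=w_j$. If $w\ne0$, total work is therefore constant on $\mathscr X$, and $\mathscr A_{\mathbf 1_E}(n)=\mathscr A(n)$ for all $n$. This contradicts Lemma 5(a). Hence 5 fails. ∎

The feasible sets of linear, second-order cone and semidefinite programs are semialgebraic, and so are their projections. Once two service rates differ, no such program of any finite size represents the performance space of a stable M/M/$c$ system with $c\ge2$. For these systems, the equal rate hypothesis of Federgruen and Groenevelt is thus necessary for the whole space to be a polymatroid base. It is not needed for supermodularity, nor for the polymatroid description of the performance vectors with minimal total work.
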